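# Linear Leaves Are Free from Depth Three: The Cost of Regularized Piecewise-Linear Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of optimizing a piecewise-linear regression tree depends on the dimension $d$ of its linear models, when each model is regularized towards that of the parent node. With $n$ samples and $D$ split features, exhaustive search at depth $h$ takes $O((nD)^h)$ operations for constant leaves. The rank-one updates used for linear leaves multiply this by $d^2$. We show that the optimal exponent of $d$ is exactly $\max(\omega-h,0)$, where $\omega$ is the exponent of matrix multiplication. From depth three on, linear leaves and even kernel leaves therefore cost only a constant factor. At the other end, we prove unconditionally that an algebraic algorithm needs $\Omega(nd^{\omega-1})$ operations merely to name the best threshold of one feature, for every $n\ge 4d$.

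## 1 Introduction

Regression trees with linear leaves describe smooth trends with far fewer nodes than trees with constant leaves. The standing objection to them is computational, since scoring a candidate split means solving two regression problems.

Lefakis, Zadorozhnyi and Blanchard [1] quantify this for their Piecewise-Linear Regression Trees (PLRT). They separate a $D$-dimensional split space from a $d$-dimensional regression space and regularize each node towards its parent. Their split search takes $O(nDd^2)$ operations, against $O(nD)$ for constant leaves. They also give an exact rule for discarding thresholds, and observe that it saves time without improving the bound.

We ask how much of the factor $d^2$ is necessary, and whether the answer changes when $h$ levels of the tree are optimized jointly. Parent regularization appears to make the joint problem harder. A leaf model depends on the whole path to the leaf, so moving the root threshold past one sample can change every model below the root.

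We show that the factor in fact shrinks with depth. Its optimal exponent is $\omega-1$ for a single split, $\omega-2$ at depth two, and zero from depth three on. The effect is present even with schoolbook matrix multiplication, for which the factors at depths one to four are $d^2$, $d$, $\log d$ and $1$. Our lower bounds need no complexity hypothesis and allow randomization. They apply to algorithms that output only the thresholds, so they also limit exact discarding rules.

## 2 Related work

Scanning sorted thresholds with rank-one updates goes back to Torgo [2]. It costs $O(d^2)$ per candidate in [1], in the ridge splitting algorithm of Künzel et al. [3], and in the exact segmented regression of Acharya et al. [4]. The recent lookahead method CLARITree [5] has the same cost per candidate, using Cholesky updates. Van den Bos et al. [6] compute optimal trees with linear leaves by dynamic programming, and obtain a faster solver by restricting each leaf to one regressor. We know of no exact search over general linear leaves whose cost per candidate is independent of $d$.

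Our algorithm builds on known ideas. Furnival [7] uses nested elimination for all-subsets regression, and Harvey [8] recursively updates submatrices of an inverse to find matchings. Van den Brand [9] embeds matrix formulas in a single inverse. Sankowski and Mucha [10] batch updates that are known in advance, and our upper bound at depth one is essentially their technique. The new step is to treat a whole regularized path as one inverse and to subdivide all its thresholds simultaneously. This is what removes the dependence on $d$.

The closest lower bound is due to Jiang, Peng and Weinstein [11]. Under the online matrix-vector conjecture, maintaining a high-accuracy least squares solution costs $d^{2-o(1)}$ per inserted row. Their result does not cover split search, where all rows are known beforehand and no solution has to be reported.

Bürgisser, Karpinski and Lickteig [12] relate several problems of linear algebra to matrix multiplication in the computation tree model. Our proof uses Strassen's passage from programs to Taylor coefficients [13], a sign argument in the spirit of Rabin [14], and perturbation to a nearby level set, which Bürgisser [15] uses for a single hypersurface. We need to treat about $n$ hypersurfaces at once, because comparing any two given thresholds can be cheap (Remark 2).

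Section 3 fixes the trees and the model of computation. Section 4 states the bounds, discusses them, and extends the algorithm to kernel leaves and oblique splits. Section 5 concludes. The proofs are collected in the Appendix.

## 3 Problem setup

### 3.1 Regularized regression trees

The data are $(x_i,y_i,\psi_i)\in\mathbb R^d\times\mathbb R\times\mathbb R^D$ for $i\in[n]=\{1,\dots,n\}$, with $d\le n$. Fix $\lambda>0$ and a positive definite matrix $Q$, and write $\|w\|_Q^2=w^\top Qw$.

Each interior node of a tree $T$ divides its samples into two nonempty sets by thresholding one coordinate of $\psi$. Let $X_s,Y_s$ be the regressors and labels at node $s$, and let $p(s)$ be its parent. As in [1], the node carries the vector

$$w_s=\arg\min_w\ \|X_sw-Y_s\|^2+\lambda\|w-w_{p(s)}\|_Q^2. \tag{1}$$

At the root we take $w_{p(s)}=0$. We seek a tree of depth at most $h$ minimizing

$$J(T)=\sum_{s\text{ leaf}}\|X_sw_s-Y_s\|^2+\lambda\sum_{s\ne\mathrm{root}}\|w_s-w_{p(s)}\|_Q^2 .$$

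For $h=1$ this is the splitting criterion of [1].

Put $H_s=X_s^\top X_s+\lambda Q$. The objective in (1) at $w_{p(s)}$ exceeds its minimum by the *gain* $\gamma_s=\|w_s-w_{p(s)}\|_{H_s}^2$. Adding one split at a time therefore gives

$$J(T)=\|X_{\rm root}w_{\rm root}-Y_{\rm root}\|^2-\sum_{s\ne\mathrm{root}}\gamma_s. \tag{2}$$

### 3.2 Model of computation

We count arithmetic operations and comparisons on real numbers. Each feature is assumed to be sorted, which costs $O(Dn\log n)$ once. We write $\rho_j(i)$ for the rank of sample $i$ in feature $j$, with ties broken arbitrarily. Constants in upper bounds may depend on $h$.

For lower bounds, a deterministic algorithm is a finite *algebraic computation tree*, which may depend on $n$, $d$ and $\lambda$. Each step either applies $+,-,\times,/$ to inputs, real constants and earlier results, or branches on the sign of such a value. It never divides by zero. Its *cost* is the length of its longest path.

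A randomized algorithm is a distribution over finitely many computation trees. Its cost is the largest of their costs, and it must be correct with probability at least $2/3$ on each admissible input.

## 4 Theoretical analysis

### 4.1 Preliminaries and aim

Let $\alpha_h$ be the infimum of all $\alpha\ge0$ such that an optimal tree of depth at most $h$ can be found in $O((nD)^hd^\alpha)$ operations, for all $D$ and all $d\le n$. Rank-one updates give $\alpha_h\le2$. Our aim is to determine $\alpha_h$.

Fix $\beta\in(2,3]$ such that $m\times m$ matrices can be multiplied in $O(m^\beta)$ operations. They can then also be inverted in $O(m^\beta)$ operations. The infimum of such $\beta$ is $\omega$, which is the same over $\mathbb R$ and $\mathbb C$ and satisfies $2\le\omega\le\log_27$ [16, Ch. 15–16].

A trilinear form has *border rank* at most $R$ if it is a limit of sums of $R$ rank-one forms. Over $\mathbb C$ this agrees with the algebraic definition [16, Ch. 20]. We use two classical results.

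**Theorem 1 (Baur and Strassen [17]).** *If a straight-line program computes a rational function in $L$ operations, then a program with $O(L)$ operations computes all its first partial derivatives. The second program divides only by quantities by which the first divides.*

**Theorem 2 (Schönhage [18]).** *If the direct sum of $m$ copies of the $r\times r$ matrix multiplication form has border rank at most $R$, where $R>m$, then $mr^\omega\le R$.*

### 4.2 Computing the gains of all paths

Fix features $j_1,\dots,j_h$ and a side, left or right, at each level. A threshold vector $t\in[n]^h$ defines sets $[n]=A_0\supseteq A_1\supseteq\dots\supseteq A_h$. Here $A_r$ keeps the samples of $A_{r-1}$ with $\rho_{j_r}(i)\le t_r$, or those with $\rho_{j_r}(i)>t_r$, according to the side. Applying (1) along these sets defines the gain $\gamma(t)$ of the last node, even if some sets are empty.

We first express $\gamma(t)$ through a single matrix on which each sample acts with bounded rank.

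**Lemma 1.** *There are a vector $c$, a matrix $M_\emptyset$ of order $2hd+2$, and rank-one terms $u_ev_e^\top$, of which each sample owns $2h+1$, such that:*

1. *$M_S=M_\emptyset+\sum_{e\in S}u_ev_e^\top$ is invertible for every set $S$ of terms.*
2. *$\gamma(t)=c^\top M_{S(t)}^{-1}c$ for a set $S(t)$ of terms. Which terms of sample $i$ lie in $S(t)$ depends only on which of $A_1,\dots,A_h$ contain $i$.*

Set $u_0=v_0=c$. For disjoint sets $S,R$ of terms, define

$$K(S,R)=\big(v_e^\top M_S^{-1}u_f\big)_{e,f\in R\cup\{0\}}.$$

We think of $S$ as the terms already included and of $R$ as those still undecided. The size of $K(S,R)$ does not involve $d$, and the next lemma shows that it suffices for all later decisions.

**Lemma 2.** *Let $F,R'\subseteq R$ be disjoint. Then $K(S\cup F,R')$ can be computed from $K(S,R)$ in $O((1+|R|)^\beta)$ operations.*

When $t$ ranges over a cube of side $m$, at most $hm$ samples are undecided. Such a cube thus needs a matrix of order $O(m)$, while it contains $m^h$ paths. Halving cubes recursively gives the following bound, where

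$$\kappa_h(d)=\begin{cases}d^{\beta-h},&h<\beta,\\ \log(2d),&h=\beta,\\ 1,&h>\beta.\end{cases}$$

**Proposition 1.** *All gains $\gamma(t)$, $t\in[n]^h$, can be computed in $O(n^h\kappa_h(d))$ operations.*

**Theorem 3 (Upper bound).** *For every fixed $h$, a tree of depth at most $h$ minimizing $J$ can be computed, with all its weight vectors, in $O((nD)^h\kappa_h(d))$ operations. The same holds if $J$ is replaced by the training error.*

The resulting factors multiplying $(nD)^h$ are as follows, for any $\varepsilon>0$.

| Method | $h=1$ | $h=2$ | $h=3$ | $h\ge4$ |
|---|---|---|---|---|
| Rank-one updates | $d^2$ | $d^2$ | $d^2$ | $d^2$ |
| Theorem 3, schoolbook products | $d^2$ | $d$ | $\log(2d)$ | $1$ |
| Theorem 3, fast products | $d^{\omega-1+\varepsilon}$ | $d^{\omega-2+\varepsilon}$ | $1$ | $1$ |

### 4.3 Lower bounds for naming the best split

An algorithm may identify the largest gain without computing any gain. We show that its sign tests nevertheless yield equations which determine all the gains approximately. The following lemma converts such equations into a rank bound. By the *cubic term* of a function we mean the homogeneous part of degree three of its Taylor expansion.

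**Lemma 3.** *Consider a straight-line program with at most $L$ multiplications and divisions, whose inputs are affine functions of $(\xi,\eta)\in\mathbb R^p\times\mathbb R^N$. Let it compute $G=(G_1,\dots,G_N)$ and $Z$. Suppose that at $(\xi^0,\eta^0)$ it does not divide by zero and $\partial G/\partial\eta$ is invertible. Let $\eta(\xi)$ be the local solution of $G(\xi,\eta)=G(\xi^0,\eta^0)$. Then the cubic term of $Z(\xi,\eta(\xi))$ at $\xi^0$ is a sum of $L$ products of three linear forms.*

**Lemma 4.** *Let $q_1,\dots,q_N$ be nonnegative rational functions on $\mathbb R^p$ with nowhere vanishing denominators, none identically zero. Consider an algorithm of cost $\tau$ whose inputs are $\eta\in(0,\infty)^N$ and affine functions of $\xi\in\mathbb R^p$. Suppose it distinguishes the following two cases:*

- *all the numbers $\eta_k^2q_k(\xi)$ are below $1$;*
- *one of them is above $1$ and the others are below $1$.*

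*Then, for any reals $c_k$, the cubic term of $\sum_kc_kq_k$ at the origin is a limit of sums of $L$ products of three linear forms. Here $L=O(\tau+N)$ for deterministic algorithms and $L=O(\tau\log(2N)+N)$ for randomized ones, with absolute constants.*

We apply this to a sample whose gains contain about $n/d$ independent matrix products in their cubic terms.

**Theorem 4 (Lower bound).** *There are absolute constants $c_0,d_0>0$ with the following property. Let $h\in\{1,2\}$, $d\ge d_0$, $n\ge4d$ and $\lambda>0$. Take $Q=I$, $D=1$ and $\psi_i=i$. Every deterministic algorithm that returns the thresholds of the optimal tree of depth at most $h$, whenever that tree is unique, has cost at least*

$$c_0\,n\,d^{\omega-1}.$$

*Every randomized algorithm has cost at least $c_0\,nd^{\omega-1}/\log n$.*

At $n=4d$ the deterministic bound has order $n^hd^{\omega-h}$. Together with Theorem 3 for $\beta\downarrow\omega$, this answers our question.

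**Corollary 1.** *For every $h\ge1$, with or without randomization,*

$$\alpha_h=\max(\omega-h,\,0).$$

### 4.4 Discussion of the results

*Remark 1.* Theorem 4 explains why the discarding rule of [1] leaves the worst-case bound unchanged. Any exact rule achieving $O(nd^{2-\varepsilon})$ per feature would itself prove $\omega\le3-\varepsilon$. In the other direction, the bound $\omega\le9/4$ of the recent preprint [19] gives $\alpha_1\le5/4$ and $\alpha_2\le1/4$. Our proofs do not use that bound.

*Remark 2.* The lower bound comes from the search among thresholds. For each $\varepsilon>0$ there is $k\ge2$ such that a $d\times d^k$ matrix and a $d^k\times d$ matrix can be multiplied in $O(d^{k+1+\varepsilon})$ operations [20]. For $n\ge d^k$, any one split can therefore be fitted and scored in $O(nd^{1+\varepsilon})$ operations. Unless $\omega=2$, choosing a split is polynomially harder than fitting it.

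*Remark 3.* All our statements concern exact arithmetic. The hard inputs have nearly tied gains, so Theorem 4 does not limit approximate search. We also make no claim about numerical stability. Corollary 1 concerns the factor multiplying $(nD)^h$, and does not assert that $(nD)^h$ is itself necessary. For one feature, the two bounds match up to $d^\varepsilon$ for all $n\ge4d$ at depth one, but only for $n=\Theta(d)$ at depth two.

### 4.5 Kernel leaves and oblique splits

Since $d$ disappears from Theorem 3 at depth three, the regression space may be infinite-dimensional.

**Corollary 2.** *Let the models in (1) lie in a reproducing kernel Hilbert space, penalized by its norm. Suppose the kernel matrix of the sample is given and positive definite. Then an optimal tree can be computed in $O(D^2n^\beta)$ operations for $h=2$, and in $O((nD)^h)$ operations for every fixed $h\ge3$.*

The role of depth can also be played by the number of parameters of a single split.

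**Corollary 3.** *Fix $D\ge2$ and let the $\psi_i$ be in general position. The best split by an arbitrary hyperplane of $\mathbb R^D$ can be found in $O(n^D\kappa_D(d))$ operations. For $D\ge3$ and $\beta<3$ this is $O(n^D)$.*

## 5 Conclusion

The factor $d^2$ attached to linear leaves results from updating one threshold at a time. When $h$ thresholds are searched together, its optimal exponent is $\max(\omega-h,0)$, even though parent regularization couples all the models on a path. Two questions remain open: whether the factor at depth two can be lowered when $n$ is much larger than $d$, and whether different features can share work in the search for a single split.

## A Appendix. Proofs of the main results

### A.1 Upper bounds

**Proof of Lemma 1.** Subtract $w_{\rm root}$ from every weight vector and $\langle x_i,w_{\rm root}\rangle$ from $y_i$. This preserves the gains and preserves (1) below the root. We may thus assume that the path starts from $w_0=0$.

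For $z=(z_*,w_1,\dots,w_h)\in\mathbb R^{1+hd}$, define a square matrix $B$ and a symmetric matrix $C$ by

$$(Bz)_*=z_*,\qquad (Bz)_r=\lambda Q(w_r-w_{r-1})+\sum_{i\in A_r}x_i\big(\langle x_i,w_r\rangle-y_iz_*\big),$$

$$z^\top Cz=\lambda\|w_h-w_{h-1}\|_Q^2+\sum_{i\in A_h}\langle x_i,w_h-w_{h-1}\rangle^2 .$$

Let $e_*$ be the first unit vector. The system $Bz=e_*$ consists of $z_*=1$ and the normal equations of (1) along the path. Its solution therefore satisfies $z^\top Cz=\gamma(t)$. Put

$$M=\begin{pmatrix}-C&B^\top\\ B&0\end{pmatrix},\qquad c=\begin{pmatrix}0\\ e_*\end{pmatrix}.$$

If $M(z,z')=c$, then $Bz=e_*$ and $B^\top z'=Cz$. Hence

$$c^\top(z,z')=(Bz)^\top z'=z^\top Cz=\gamma(t).$$

Membership of $i$ in $A_r$ contributes one rank-one term to $B$ and one to $B^\top$. Membership in $A_h$ also contributes one to $-C$. These are the $2h+1$ terms of sample $i$, and $M_\emptyset$ is the rest of $M$.

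For an arbitrary set $S$ of terms, both off-diagonal blocks of $M_S$ are block triangular. Their diagonal blocks are $1$ and matrices of the form $\lambda Q+\sum x_ix_i^\top$, which are positive definite. Since the lower right block of $M_S$ is zero, $M_S$ is invertible. ∎

**Proof of Lemma 2.** Write $K=K(S,R)$ and $E=R'\cup\{0\}$. By the matrix determinant lemma,

$$\det(I+K_{FF})=\det M_{S\cup F}/\det M_S\ne0.$$

Woodbury's identity gives

$$K(S\cup F,R')=K_{EE}-K_{EF}(I+K_{FF})^{-1}K_{FE}.$$

This takes one inversion and two products of matrices of order at most $1+|R|$. ∎

**Proof of Proposition 1.** Let $\Gamma=I_1\times\dots\times I_h$ be a product of integer intervals of length $m$. Call sample $i$ *undecided* on $\Gamma$ if $\rho_{j_r}(i)\in I_r$ for some $r$. There are at most $hm$ such samples, and the sorted orders list them in $O(m)$ steps. For any other sample, each comparison $\rho_{j_r}(i)\le t_r$ has the same outcome for all $t\in\Gamma$.

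Let $R_\Gamma$ consist of all terms of the undecided samples. Then $S_\Gamma=S(t)\setminus R_\Gamma$ does not depend on $t\in\Gamma$. Put $K_\Gamma=K(S_\Gamma,R_\Gamma)$.

*Large cubes.* Let $m_0$ be the power of two in $[d,2d)$. Cover $[n]^h$ by a grid of $\lceil n/m_0\rceil^h=O((n/d)^h)$ cubes of side $m_0$, allowing thresholds above $n$. Visit these cubes in snake order, so that consecutive cubes share a face.

Computing $w_{\rm root}$ and the matrix $M_{S_\Gamma}$ of the first cube costs $O((n/d)d^\beta)$, by summing rank-one terms in groups of $d$. A sample that is undecided on neither of two consecutive cubes has the same comparisons on both. The two sets $S_\Gamma$ therefore differ in $O(d)$ terms, and $M_{S_\Gamma}$ is updated by one matrix product. One inversion and two further products give $K_\Gamma$. The total cost is $O((n/d)^hd^\beta)$.

*Small cubes.* Divide each cube recursively into $2^h$ cubes of half the side. If $\Gamma'\subset\Gamma$, then $R_{\Gamma'}\subseteq R_\Gamma$ and $S_{\Gamma'}=S_\Gamma\cup F$ for some $F\subseteq R_\Gamma\setminus R_{\Gamma'}$. When $\Gamma$ has side $m$, the set $F$ is found in $O(m)$ steps, and Lemma 2 gives $K_{\Gamma'}$ in $O(m^\beta)$ operations.

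For $\Gamma=\{t\}$, one last application with $F=S(t)\cap R_\Gamma$ and $R'=\emptyset$ gives $\gamma(t)$ in $O(1)$ operations.

There are at most $(3n/m)^h$ cubes of side $m$. Both stages together therefore cost

$$O\Big(n^h\sum_{m=1,2,4,\dots,m_0}m^{\beta-h}\Big)=O(n^h\kappa_h(d)).\qquad∎$$

**Proof of Theorem 3.** Apply Proposition 1 for each length $r\le h$ and each of the $(2D)^r$ choices of features and sides. Since $m\le2n$ in the last sum, the cost for length $h$ dominates. The sizes of all the sets $A_r$ are obtained by multidimensional prefix sums in $O((nD)^h)$ steps.

Call a split $(j,t)$ valid after a path $\pi$ if both children are nonempty and the values of ranks $t$ and $t+1$ in feature $j$ differ. Every threshold split of the node is of this form. Let $\pi_{j,t}^-$ and $\pi_{j,t}^+$ be the two extensions of $\pi$. Set $V(\pi)=0$ for paths of length $h$, and otherwise set

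$$V(\pi)=\max\Big\{0,\ \max_{(j,t)\text{ valid}}\ \sum_{\sigma=\pm}\big[\gamma(\pi_{j,t}^\sigma)+V(\pi_{j,t}^\sigma)\big]\Big\}.$$

A gain depends only on its own path. By induction, $V$ at the empty path is the largest total gain of a tree, and by (2) a maximizer minimizes $J$. The recursion takes $O((nD)^h)$ steps. Computing the at most $2^{h+1}$ weight vectors of the chosen tree costs $O((n/d)d^\beta)$, which is within the bound.

For the training error, (2) holds with $\gamma_s+\lambda\|w_s-w_{p(s)}\|_Q^2$ in place of $\gamma_s$. It then suffices to replace $\lambda$ by $2\lambda$ in the definition of $C$. ∎

### A.2 Lower bounds

**Proof of Lemma 3.** Introduce a variable $z_i$ for the result of the $i$-th multiplication or division. Every value in the program, including $Z$ and each $G_k$, is then an affine function of $(\xi,\eta,z)$.

Each multiplication or division gives an equation $A_iB_i=C_i$ between affine functions. For a multiplication $C_i=z_i$. For a division $A_i=z_i$ and $B_i$ is the divisor. Adjoin the $N$ affine equations $G_k=G_k(\xi^0,\eta^0)$.

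The Jacobian of this system with respect to $(z,\eta)$ is invertible at the base point. Indeed, the block of the equations $A_iB_i=C_i$ with respect to $z$ is triangular with nonzero diagonal, and its Schur complement is $\partial G/\partial\eta$.

Write $\delta$ for increments from the base point, and a superscript $0$ for values at that point. The system is exactly

$$A_i^0\,\delta B_i+B_i^0\,\delta A_i-\delta C_i=-\delta A_i\,\delta B_i,\qquad \delta G_k=0.$$

Invert the Jacobian on the left. Along the solution, every affine function $P$ of $(\xi,\eta,z)$ then satisfies

$$\delta P=\ell_P(\delta\xi)+\sum_i\theta_{P,i}\,\delta A_i\,\delta B_i$$

for a linear form $\ell_P$ and constants $\theta_{P,i}$. The linear term of $\delta P$ is thus $\ell_P$, and its quadratic term is $\sum_j\theta_{P,j}\ell_{A_j}\ell_{B_j}$. Substituting these expansions of $\delta A_i$ and $\delta B_i$ into the identity for $P=Z$ gives the cubic term

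$$\sum_j\ell_{A_j}\,\ell_{B_j}\Big(\sum_i\theta_{Z,i}\big(\theta_{B_i,j}\,\ell_{A_i}+\theta_{A_i,j}\,\ell_{B_i}\big)\Big).$$

This is a sum of at most $L$ products of three linear forms. ∎

**Proof of Lemma 4.** If the algorithm is randomized, take the majority of $O(\log(2N))$ independent runs, so that its error probability is below $1/(N+1)$. In either case let $\tau'$ be the resulting cost. We prove the claim with $L=O(\tau'+N)$.

*Step 1: leading monomials.* Delete all unreachable nodes. The values computed in the computation trees form a finite family of rational functions of $(\xi,\eta)$. Write each nonzero one as a quotient of polynomials, and let the integer $b\ge2$ exceed all their degrees.

Fix an open ball $\Omega$ on which every $q_k$ is positive. Put $\phi_k=q_k^{-1/2}$ on $\Omega$, and substitute

$$\eta_k=(1-\varepsilon^{b^k}\zeta_k)\,\phi_k(\xi). \tag{3}$$

Each numerator or denominator becomes a finite sum

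$$\sum_\nu p_\nu(\xi)\,\zeta^\nu\,\varepsilon^{\sum_k\nu_kb^k}.$$

The $p_\nu$ are analytic on $\Omega$. They are not all identically zero, because at $\varepsilon=1$ the substitution maps onto $\Omega\times\mathbb R^N$. Since $\nu_k<b$, different multi-indices $\nu$ carry different powers of $\varepsilon$.

Choose $\xi^0\in\Omega$ outside the zero sets of the finitely many $p_\nu$ that are not identically zero. Factoring out lowest powers of $\varepsilon$, we can write each nonzero computed function as

$$g=\varepsilon^{n_g}\,\tilde g(\varepsilon,\xi,\zeta),\qquad \tilde g(0,\xi,\zeta)=p_g(\xi)\,\zeta^{\nu(g)}, \tag{4}$$

with $n_g\in\mathbb Z$ and $\nu(g)\in\mathbb Z^N$. The function $\tilde g$ is analytic and nonzero near $(0,\xi^0,\zeta)$ for every $\zeta\in\{\pm1\}^N$.

*Step 2: one path detects every coordinate.* Consider the $N+1$ inputs (3) with $\xi=\xi^0$, where $\zeta$ is either $\mathbf 1=(1,\dots,1)$ or $\mathbf 1$ with one sign reversed. For small $\varepsilon>0$, the first belongs to the first case of the lemma and the others to the second.

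By (4), for all sufficiently small $\varepsilon>0$ the path of each computation tree on each of these inputs is independent of $\varepsilon$. By the union bound, some computation tree is correct on all of them. Let $g_1,g_2,\dots$ be the nonzero functions it tests on the path for $\zeta=\mathbf 1$.

Reversing $\zeta_k$ changes the answer, so it changes the sign of some $g_j$. By (4), $\nu_k(g_j)$ is then odd, and in particular nonzero. We can therefore choose reals $\mu_j$ such that

$$a_k:=\sum_j\mu_j\,\nu_k(g_j)\ne0\quad\text{for every }k.$$

Define

$$G_k=\sum_j\frac{\mu_j}{g_j}\,\frac{\partial g_j}{\partial\eta_k},\qquad Z=\sum_kc_k\eta_k^{-2}.$$

Apply Theorem 1 to $\sum_j\sigma_jg_j$, with new inputs $\sigma_j$, and then set $\sigma_j=\mu_j/g_j$. This shows that $G$ and $Z$ are computed by one straight-line program with $L=O(\tau'+N)$ operations. For small $\varepsilon>0$, this program does not divide by zero at the input with $\xi=\xi^0$ and $\zeta=\mathbf 1$.

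*Step 3: the level sets of $G$.* By (3), we have $\partial/\partial\zeta_k=-\varepsilon^{b^k}\phi_k\,\partial/\partial\eta_k$. Hence

$$\tilde G_k:=\varepsilon^{b^k}G_k=-\frac1{\phi_k}\sum_j\frac{\mu_j}{\tilde g_j}\,\frac{\partial\tilde g_j}{\partial\zeta_k}$$

is analytic near $(0,\xi^0,\mathbf 1)$. At $\varepsilon=0$ it equals $-a_k/(\phi_k(\xi)\zeta_k)$. Thus $\partial\tilde G/\partial\zeta$ is diagonal and invertible at $(0,\xi^0,\mathbf 1)$.

By the analytic implicit function theorem, the equations

$$\tilde G(\varepsilon,\xi,\zeta)=\tilde G(\varepsilon,\xi^0,\mathbf 1)$$

have an analytic solution $\zeta(\varepsilon,\xi)$ near $(0,\xi^0)$, with $\zeta(\varepsilon,\xi^0)=\mathbf 1$. Insert this solution into (3) to obtain $\eta^\varepsilon(\xi)$. The function

$$F(\varepsilon,\xi)=\sum_kc_k\,\eta_k^\varepsilon(\xi)^{-2}$$

is jointly analytic near $(0,\xi^0)$, and $F(0,\xi)=\sum_kc_kq_k(\xi)$.

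For fixed small $\varepsilon>0$, the function $G(\xi,\eta^\varepsilon(\xi))$ is constant in $\xi$. Moreover, $\partial G/\partial\eta$ is invertible at the base point, because it differs from $\partial\tilde G/\partial\zeta$ by invertible diagonal factors. By Lemma 3, the cubic term of $F(\varepsilon,\cdot)$ at $\xi^0$ is a sum of $L$ products of three linear forms. Letting $\varepsilon\to0$, the cubic term of $\sum_kc_kq_k$ at $\xi^0$ lies in the closure of the set of such sums.

Finally, the zero set of $\prod_kq_k$ is nowhere dense, so $\Omega$ can be chosen inside any neighbourhood of the origin. The bound $L$ does not depend on $\Omega$, and the cubic term of $\sum_kc_kq_k$ is continuous in the base point. The conclusion therefore holds at the origin. ∎

**Proof of Theorem 4.** We first treat $h=1$.

*The sample.* Put $r=\lfloor(d-1)/2\rfloor$, and let $m$ be the largest even integer with $3mr+r+2\le n$. For $d\ge6$ and $n\ge4d$ we have $r\ge d/3$ and $m\ge2$. Maximality gives $n<3mr+7r+2\le8mr$.

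The variables $\xi$ are the entries of matrices $W_1,\dots,W_m\in\mathbb R^{r\times r}$ and of vectors $u_{al},v_{al}\in\mathbb R^r$, for $a\in[m]$ and $l\in[r]$. Set $W_0=W_{m+1}=0$. The index $k$ of Lemma 4 runs over the $N=mr$ pairs $(a,l)$.

The regressors lie in $\mathbb R^r\times\mathbb R^r\times\mathbb R$, with one more zero coordinate if $d$ is even. For $a=1,\dots,m+1$ in turn, list the following samples:

- for each $l\in[r]$, one sample with $x=(e_l,\ (W_a-W_{a-1})^\top e_l,\ 0)$ and $y=0$;
- then, if $a\le m$, for each $l\in[r]$ a consecutive *pair* of samples with $x=(u_{al},v_{al},0)$ and labels $\eta_{al}$ and $-\eta_{al}$.

Append a *reference pair* with $x=(0,0,1)$ and labels $\pm\sqrt{(1+\lambda)/2}$. Fill up to $n$ samples with $x=0$, $y=0$. All regressors are affine in $\xi$.

*The gains.* We have $\sum_iy_ix_i=0$, so $w_{\rm root}=0$. Let $f_t=\sum_{i\le t}y_ix_i$, and let $H_L,H_R$ be the matrices $H_s$ of the two children at threshold $t$. The total gain of this split is

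$$f_t^\top(H_L^{-1}+H_R^{-1})f_t.$$

It is zero unless the threshold cuts a pair. For the reference pair it equals $1$. For the pair $(a,l)$, with regressor $x$, it equals $\eta_{al}^2\,q_{al}(\xi)$, where

$$q_{al}=x^\top(H_L^{-1}+H_R^{-1})x.$$

Since $H_L,H_R\succeq\lambda I$, these functions satisfy the hypotheses of Lemma 4. In both cases of that lemma the best split is unique, and it cuts the reference pair exactly in the first case. An algorithm of cost $\tau$ for the best split thus distinguishes the two cases at cost $\tau+O(N)$.

*The cubic terms.* Consider the threshold that cuts the pair $(a,l)$. The differences $W_a-W_{a-1}$ telescope, so on the first $2r$ coordinates

$$H_L=\begin{pmatrix}(\lambda+a)I&W_a\\ W_a^\top&\lambda I\end{pmatrix}+O(\|\xi\|^2),\qquad H_R=\begin{pmatrix}(\lambda+m+1-a)I&-W_a\\ -W_a^\top&\lambda I\end{pmatrix}+O(\|\xi\|^2).$$

The remaining coordinates decouple. Since $x$ is linear in $\xi$, the cubic term of $q_{al}$ at the origin comes from the first-order terms of the two inverses. It equals

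$$\frac2\lambda\Big(\frac1{\lambda+m+1-a}-\frac1{\lambda+a}\Big)\,u_{al}^\top W_a\,v_{al}.$$

The coefficient is nonzero because $m$ is even. Let $c_{al}$ be its reciprocal. The cubic term of $\sum c_{al}q_{al}$ is then

$$\sum_{a=1}^m\sum_{l=1}^r u_{al}^\top W_a\,v_{al}. \tag{5}$$

As a trilinear form in $(u,W,v)$, this is the direct sum of $m$ copies of $r\times r$ matrix multiplication.

*The bound.* Extracting the part of a cubic form that is trilinear in $(u,W,v)$ is a continuous linear map. It sends a product of three linear forms to a sum of at most six rank-one forms. By Lemma 4, the form (5) has border rank at most $6L$, where we may assume $L\ge N$. Theorem 2 gives

$$mr^\omega\le6L\le C(\tau+mr)$$

for an absolute constant $C$. Since $\omega\ge2$, for $r\ge2C$ we obtain $\tau\ge mr^\omega/(2C)$. With $mr\ge n/8$ and $r\ge d/3$, this is the deterministic bound. For randomized algorithms the same inequality holds with $\tau\log(2N)$ in place of $\tau$.

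*Depth two.* Build the sample above with $n-2$ points in dimension $d-1$, and let $E$ be the sum of its squared labels. Append two samples with $x=e_d$ and labels $Y$ and $-Y$, where

$$Y=(1+\lambda)^{3/2}(1+E)/\lambda.$$

Computing $Y$ takes $O(N)$ operations, and the root weight is still zero.

Every $H_s$ is block diagonal, so each gain is the sum of a part from the old coordinates and a part from the new one. By (2) and the nonnegativity of $J$, the old parts of any tree sum to a number in $[0,E]$.

If the root split does not separate the two new samples, the new parts sum to at most $2Y^2/(1+\lambda)$. If it does separate them, it earns exactly this amount, and its right child is a single sample. The new sample in the left child then has residual $\lambda Y/(1+\lambda)$. Every split of the left child therefore earns, in the new coordinate, a further

$$\frac{\lambda^2Y^2}{(1+\lambda)^3}=(1+E)^2>E.$$

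An optimal tree thus separates the new samples at the root and then splits the left child. That child contains all the old samples and has weight zero in the old coordinates. The old parts of its gains are those of the depth-one instance, together with one extra threshold whose old part is zero.

In both cases of Lemma 4, the optimal tree is therefore unique and reveals the best split of the depth-one instance. The bound for $h=1$ applies after adjusting $c_0$ and $d_0$. ∎

### A.3 Kernel leaves and oblique splits

**Proof of Corollary 2.** Let $\mathcal K$ be the kernel matrix. By induction from the root, every $w_s$ lies in the span of the $n$ kernel sections, since an orthogonal component would only increase the penalty. A function with coefficient vector $a$ has value $\langle a,\mathcal Ke_i\rangle$ at sample $i$ and squared norm $a^\top\mathcal Ka$. Apply Theorem 3 with $d=n$, regressors $\mathcal Ke_i$ and $Q=\mathcal K$, taking $\beta<3$ when $h=3$. ∎

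**Proof of Corollary 3.** After a small perturbation that preserves the partition, a splitting hyperplane contains no $\psi_i$ and has the form $\psi^D=a_0+\sum_{j<D}a_j\psi^j$. Each sample defines a hyperplane in the space $\mathbb R^D$ of parameters $a$. The splits correspond to the open cells of the arrangement of these $n$ hyperplanes.

Chazelle's hierarchical cutting [21] builds, in $O(n^D)$ operations, a hierarchy of possibly unbounded simplices with the following properties, for a constant $\varrho>1$.

- The root is $\mathbb R^D$, and each simplex above the last level is subdivided by its $O(1)$ children.
- Level $k\le\lceil\log_\varrho n\rceil$ has $O(\varrho^{kD})$ simplices.
- The interior of each simplex at level $k$ meets at most $m=n/\varrho^k$ hyperplanes, which are listed.

Use Lemma 1 with $h=1$, once for each side of the split. Its proof applies to any set $A_1$. Call a sample undecided on a simplex if its hyperplane meets the interior, and define $S$ and $R$ as in the proof of Proposition 1.

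On levels with $m\ge d$, maintain $M_S$ at cost $O(md^{\beta-1})$ per simplex. Since $D\ge2$, these costs sum to

$$O\Big(\sum_{m\ge d}(n/m)^D\,m\,d^{\beta-1}\Big)=O(n^Dd^{\beta-D}),$$

where $m$ runs over the values $n/\varrho^k$. On the last such level, form $K(S,R)$ in $O(d^\beta)$ operations per simplex. Below that level, use Lemma 2, at total cost

$$O\Big(\sum_{m<d}(n/m)^Dm^\beta\Big)=O(n^D\kappa_D(d)).$$

A simplex on the final level has at most one undecided sample, so its one or two splits are scored in $O(1)$ operations. Carrying the sizes of the two sides down the hierarchy lets us discard splits with an empty child. ∎
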